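# Near-Optimality of the Product Construction for Consumption MDPs with Several Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumption Markov decision process models an agent with one rechargeable resource, and its qualitative analysis takes time polylogarithmic in the capacity. We study how much of this efficiency survives with a fixed number $d$ of resources of capacity $C$, where storing the levels in the states costs a factor $C^d$. For $d\ge3$ we prove, with no complexity assumption, that no deterministic random-access machine decides safety, positive reachability, almost-sure reachability, or almost-sure Büchi in time $C^{d-2-\varepsilon}$ times a polynomial in the input length. These problems are EXPTIME-complete already for three resources.

We also find the exact exponent for models in which every cycle consumes every resource, assuming that exhaustive search for general circuit satisfiability cannot be sped up exponentially. The exponent is $d-1$ if some resource may be reloaded only together with all the others, and $d$ for every other pattern of permitted reloads. Under the same assumptions we find the exponent for unequal capacities.

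**Index Terms:** consumption Markov decision process, multiple resources, lower bounds, strategy synthesis.

## I. Introduction

An autonomous vehicle seldom depends on a single supply. A hybrid truck carries fuel and charge, and a spraying drone carries charge and liquid. The supplies are often replenished at different places, and running out of any one of them ends the mission.

*Consumption Markov decision processes (CMDPs)* describe an agent with one such resource in a stochastic environment. Actions consume the resource, and *reload states* refill it at once. Blahoudek, Novotný, Ornik, Thangeda, and Topcu [1], extending [2], solve four qualitative problems for CMDPs in polynomial time, with the capacity written in binary. They thus avoid the *product construction*, which stores the resource level in the state and calls a general MDP solver.

With $d$ resources of capacity $C$, the product is about $C^d$ times larger than the model. One might hope to remove this factor again, or at least to save one factor $C$ by treating one resource as in [1]. We show how much can be saved. Below, $d$ is fixed, $O^*$ hides factors polynomial in the input length, and models are *decreasing*: every cycle consumes every resource.

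1. For $d\ge3$, no deterministic algorithm runs in time $O^*(C^{d-2-\varepsilon})$ (Theorem 1). This bound is unconditional. It holds on random-access machines, where the product takes time $O^*(C^d)$.
2. Under a hypothesis on circuit satisfiability, the optimal exponent is $d-1$ if some resource may be reloaded only together with all the others, and $d$ otherwise (Theorem 3). The polynomial bound of [1] is the case $d=1$ of the first alternative.
3. Under the same hypothesis, the optimal time for polynomially related capacities and unrestricted reloads is essentially $P\cdot\min(P,C_{\max})$. Here $C_{\max}$ is the largest capacity and $P$ is the product of the others (Theorem 4).

### A. Current approaches to several resources

The closest model is that of consumption games [3]. Deciding whether given capacities suffice for safety was shown there to be PSPACE-hard and in EXPTIME. Theorem 1 closes this gap. EXPTIME-completeness was known for bounded multi-dimensional energy games [4], whose transitions can add arbitrary amounts. Reachability games with several budgets and no reloads are PSPACE-complete [5].

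Bounds on exponents are known for related one-player problems. They rest on the strong exponential time hypothesis for bicriteria paths [6], and on a hyperclique hypothesis for bounded coverability in vector addition systems [7]. Subexponential algorithms for $k$-SAT were announced in 2026 (see [8]), which makes unconditional bounds more valuable.

Unconditional bounds from time hierarchy theorems go back to work on pebble games [9], where the exponent obtained is a constant fraction of the number of pebbles. Our bound loses only an additive constant.

### B. Reloads that keep information

With one resource, a reload erases all information about the past, and the algorithms of [1] rely on this. With two resources, a number can be moved into the second resource while the first is reloaded. Both of our reductions use this observation, together with the classical device of storing numbers alongside their complement [10].

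The unconditional bound also needs an economical simulation of machines by games. The usual simulation of $t$ steps [11] stores a time and an address. This takes $2\log t$ bits and would halve our exponent. We use only $\log t$ bits, up to a lower-order term. The idea of routing single-use memory cells through a cyclic network comes from Heath, Kolesnikov, and Ostrovsky [12] and Heath [13]. We give a version that a game can traverse in place.

### C. Outline

Section II defines the model and Section III presents two gadgets. Section IV proves the unconditional bound. Section V gives upper bounds, and Section VI matches them. The proofs of two technical lemmas are in the Appendix.

## II. Preliminaries

We write $[d]=\{1,\dots,d\}$ and compare vectors componentwise. Logarithms are binary.

### A. CMDPs with several resources

**Definition 1 ($d$-CMDP).** A *$d$-CMDP* is a tuple $\mathcal C=(S,A,\Delta,\gamma,\rho,\mathit{cap})$. Here $S$ and $A$ are finite sets of states and actions, and $\Delta(s,a,\cdot)$ is a probability distribution on $S$ with support $\mathit{Succ}(s,a)$. The vector $\gamma(s,a)\in\mathbb N^d$ is the *consumption* of $a$ in $s$, the set $\rho(s)\subseteq[d]$ contains the resources *reloaded* in $s$, and $\mathit{cap}_1,\dots,\mathit{cap}_d\ge1$ are integer *capacities*.

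A state with $\rho(s)\neq\emptyset$ is a *reload state*. A $d$-CMDP is *decreasing* if every cycle consumes a positive amount of every resource. All $d$-CMDPs in this paper are decreasing, including those we construct. For $d=1$ this is the model of [1].

### B. Resource levels

A *configuration* is a pair $(s,\mathbf l)$ with integer levels $0\le \mathbf l\le\mathit{cap}$. When $a$ is played, each $l_i$ with $i\in\rho(s)$ is first raised to $\mathit{cap}_i$. Then $\gamma(s,a)$ is subtracted, and the next state is drawn from $\Delta(s,a,\cdot)$. A run is *safe* if no level ever becomes negative. Raising the initial levels keeps a safe run safe.

### C. Objectives and problems

A *strategy* maps histories to actions. It is *safe* if all runs compatible with it are safe. An instance consists of a $d$-CMDP, an initial configuration, and a target set $T\subseteq S$, with all numbers in binary.

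*Safety* asks whether a safe strategy exists. *Positive reachability* and *almost-sure reachability* ask for a safe strategy that visits $T$ with positive probability and with probability 1, respectively. *Almost-sure Büchi* asks for a safe strategy that visits $T$ infinitely often with probability 1. We call these *the four problems*. They coincide when $T=S$, so it suffices to prove lower bounds for safety.

### D. Additional notation and conventions

Algorithms run on a random-access machine (RAM) with the usual instructions and a word length polynomial in the input length. The polynomials hidden by $O^*$ may depend on $d$. Only Section VI uses the following assumption, which is the general-circuit case of the hypotheses studied in [14].

**Hypothesis 1.** There is no $\varepsilon>0$ for which a bounded-error algorithm decides satisfiability of Boolean circuits with $N$ inputs and size $g\ge N$ in time $2^{(1-\varepsilon)N}g^{O(1)}$.

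To our knowledge, the recent algorithms for $k$-SAT do not contradict it.

## III. Moving numbers between resources

All our constructions use two actions, fair coins, and the following two gadgets.

**Choice.** Let $c\colon\{0,1\}^k\to\mathbb N^d$ be affine. The gadget "*choose $z$, pay $c(z)$*" is a chain of $k+1$ non-reload states. The first state consumes $\min_z c_i(z)$ of each resource $i$. In state $j+1$, the two actions stand for the two values of $z_j$. Let $\alpha$ be the coefficient of $z_j$ in $c_i$. If $\alpha\ge0$, the value 1 consumes $\alpha$ of resource $i$. Otherwise the value 0 consumes $|\alpha|$.

The total consumption is $c(z)$. Levels only fall inside the chain, so the agent survives exactly when $c(z)$ is at most the level vector on entry. We read blocks of $z$ as binary numbers. We *pin* a bit by letting both actions stand for the same value.

**Refill.** Let $I\subseteq[d]$ and $0\le f_i<\mathit{cap}_i$. The gadget "*refill $I$ to $f$*" is one state that reloads $I$ and consumes $\mathit{cap}_i-f_i$ of each $i\in I$. It sets these levels to $f_i$ and leaves the others unchanged. A cycle that refills every resource therefore also consumes every resource.

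**Example 1.** Take two resources of capacity 8, the first at level 5. Refill $\{2\}$ to 7, choose $u\in[0,7]$, and pay $(u,7-u)$. The levels are now $(5-u,u)$. Next refill $\{1\}$ to 7, choose $u'\in[0,7]$, and pay $(7-u',u')$. The levels are $(u',u-u')$, so survival requires $u'\le u\le5$. Both resources have been reloaded, and the agent can restore the level 5 but cannot exceed it.

## IV. An unconditional lower bound

In this section, we simulate machines by games played on a single binary word. We then store that word in $d-2$ resources.

### A. Bit games

**Definition 2 (Bit game).** An *$h$-bit game* has a finite set of control states, a word $v\in\{0,1\}^h$, and initial values for both. There are two absorbing control states, *win* and *lose*. Every other control state is of one of two kinds.

- In a *choice state*, its owner (the agent or the opponent) picks one of two successors.
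- An *access state* reads a fixed bit of $v$. The value read determines the new value of that bit and the successor.

The agent wins if it has a strategy that avoids *lose* forever.

**Lemma 1.** *Fix a deterministic RAM that halts within $2^{p(\ell)}$ steps on inputs of length $\ell$, where $p$ is a polynomial. From an input of length $\ell$ one can construct, in polynomial time, an $h$-bit game with $h=p(\ell)+O(\log \ell)$ that the agent wins if and only if the RAM accepts.*

The word is too short to hold a time and a memory address together. The game therefore turns the time of a memory request into its destination one bit at a time, along a route that no other request uses. Appendix A gives the proof.

### B. From bit games to CMDPs

**Lemma 2.** *Let $d\ge3$. From an $h$-bit game one can construct, in polynomial time, a decreasing $d$-CMDP with an initial configuration that admits a safe strategy if and only if the agent wins the game. All capacities equal some $C=O(2^{h/(d-2)})$, and each state reloads at most one resource.*

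*Proof.* **Construction.** Put
$$b=\lceil h/(d-2)\rceil,\quad M=2^b-1,\quad L=2^{b+\lceil\log d\rceil}-1,\quad C=2L+1.$$
Pad $v$ and split it into numbers $y_1,\dots,y_{d-2}\in[0,M]$. The first $d-1$ resources are meant to hold
$$\mathit{code}(v)=\Bigl(y_1,\dots,y_{d-2},\ \sum_i(M-y_i)\Bigr),$$
whose entries lie in $[0,L]$. Resource $d$ is scratch space. The initial levels are the code of the initial word, followed by 0.

Rewriting a bit adds to the code a vector $\delta$ with $|\delta_i|\le M$. This vector depends only on the position of the bit and on its old and new values. The gadget $\mathit{Update}(\delta)$ performs the following steps for $i=1,\dots,d-1$.

1. Refill $\{d\}$ to $L$.
2. Choose $u\in[0,L]$. Pay $u$ of resource $i$ and $L-u$ of resource $d$.
3. Refill $\{i\}$ to $L+\delta_i$.
4. Choose $u'\in[0,L]$. Pay $u'$ of resource $d$ and $L-u'$ of resource $i$.

As in Example 1, the level $l_i$ becomes $u'+\delta_i$, where $u'\le u\le l_i$. The agent can obtain exactly $l_i+\delta_i$ whenever $l_i\le L$ and $l_i+\delta_i\ge0$.

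The CMDP copies the control states of the game. The agent's choices become actions and the opponent's choices become fair coins. Both are followed by $\mathit{Update}(0)$.

In an access state the agent *announces* the value of the bit, and a coin is tossed. On heads, the play passes through the update for the announced value and enters the corresponding successor. On tails, it enters the following *audit* and then moves to *win*:

> Choose $z_1,\dots,z_{d-2}\in[0,M]$ with the accessed bit pinned to the announced value. Pay $z_i$ of each resource $i\le d-2$ and $\sum_i(M-z_i)$ of resource $d-1$.

The state *win* becomes a cycle that refills each resource in turn to 0, which is safe. The state *lose* becomes a non-reload self-loop that consumes one unit of every resource. Every other cycle contains an update, so the CMDP is decreasing.

**Correctness.** Suppose that the agent wins the game. In the CMDP it follows a winning strategy, announces true values, and keeps the first $d-1$ levels equal to $\mathit{code}(v)$. It passes an audit by choosing $z=y$. This strategy is safe.

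Conversely, fix a safe strategy. As long as all announcements have been true, the first $d-1$ levels at each control state are at most $\mathit{code}(v)$. Surviving an audit then requires $z\le y$ and $\sum_i(M-z_i)\le\sum_i(M-y_i)$, hence $z=y$. A first false announcement would thus exhaust a resource on tails, so the strategy makes none. It also never enters *lose*. Its plays without audits therefore form a winning strategy in the game. ∎

### C. The lower bound

**Theorem 1.** *Let $d\ge3$ and $\varepsilon>0$. No deterministic RAM decides any of the four problems in time $O^*(C^{d-2-\varepsilon})$ on decreasing $d$-CMDPs whose capacities all equal $C$. Moreover, each of the four problems is EXPTIME-complete for these models.*

*Proof.* We first recall the diagonal argument behind the time hierarchy theorem for RAMs [15]. On an input of length $\ell$, a machine $D$ reads the input as a padded description of a RAM, including its word-length polynomial. It simulates that RAM on the same input, keeping the simulated memory in a trie, and stops after $2^\ell$ steps of its own. It accepts exactly if the simulated RAM has rejected.

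For a fixed simulated RAM, one simulated step costs $\ell^{O(1)}$. Hence a RAM with running time $\ell^{O(1)}2^{\alpha\ell}$, where $\alpha<1$, disagrees with $D$ on long paddings of its own description.

Now apply Lemmas 1 and 2 to $D$, with $p(\ell)=\ell+O(1)$. We obtain safety instances of length $\ell^{O(1)}$ with $C\le\ell^{O(1)}2^{\ell/(d-2)}$. We may assume $\varepsilon<1$. An algorithm as in the statement would decide the language of $D$ in time
$$\ell^{O(1)}\,2^{(1-\varepsilon/(d-2))\ell},$$
a contradiction.

The two lemmas also reduce every language in EXPTIME to safety. The product construction gives membership in EXPTIME. ∎

**Remark (consumption games).** Replace the coins by an adversary and shift all levels by one, as [3] requires positive levels. Add a first move that lowers the full load to the initial one. Reloading fully is always best, so the question of [3] whether a capacity vector *covers* a state is EXPTIME-complete, already for decreasing games with three resources.

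**Remark (two resources).** For $d=2$, safety is in PSPACE. Excluding time $O^*(1)$ for it would therefore separate P from PSPACE.

To see this, note that at most one level matters in a reload state. Guess one threshold for each reload state, and let $X$ be the set of reload configurations that meet their threshold. Check that from the initial configuration, and from each threshold configuration, the agent can safely force a visit to $X$ after at least one and at most $|S|+1$ steps. This takes polynomial space, and success implies safety.

Conversely, let $X$ consist of all winning reload configurations. Since the model is decreasing, the agent can force $X$ from every winning configuration. After one move of a safe strategy, let it always minimize the worst-case number of steps to $X$. It then repeats no non-reload state before reaching $X$, because lower levels cannot bring $X$ closer. So the check succeeds, and NPSPACE = PSPACE finishes the argument.

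## V. Upper bounds

We can store either all resources in the states, or all but one. The second option needs a one-resource algorithm whose cost per reload state is nearly linear. Appendix B obtains one by accelerating the algorithms of [1].

**Lemma 3.** *For a decreasing 1-CMDP with $m$ transitions and reload states $R$, the four problems can be decided deterministically with $(|R|+1)\,m\,(\log m)^{O(1)}$ arithmetic operations.*

**Theorem 2.** *Let $P=\mathit{cap}_1\cdots\mathit{cap}_{d-1}$. On decreasing $d$-CMDPs, the four problems can be decided in time*

- *(a) $O^*(P\cdot\mathit{cap}_d)$, which is expected time for the two almost-sure problems;*
- *(b) $O^*(P^2)$;*
- *(c) $O^*(P)$, if every state that reloads resource $d$ reloads all resources.*

*Proof.* For (a), build the ordinary MDP on configurations, with an extra sink for exhaustion. It has $O^*(P\cdot\mathit{cap}_d)$ transitions. A linear-time attractor computation finds the configurations that admit a safe strategy and the actions that stay among them. In what remains, positive reachability is a graph search. Almost-sure reachability and almost-sure Büchi, which is a one-pair Streett objective, can be decided in an MDP with $m$ transitions in expected time $m(\log m)^{O(1)}$ [16].

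For (b) and (c), build the 1-CMDP for resource $d$ with states $(s,l_1,\dots,l_{d-1})$. On entering $s$, set $l_i=\mathit{cap}_i$ for every $i<d$ in $\rho(s)$. An action that would exhaust one of the stored resources becomes a self-loop consuming $\mathit{cap}_d+1$. The reload states are those with $d\in\rho(s)$.

This CMDP is decreasing and has the same answers as the original one. It has $O^*(P)$ transitions and $O^*(P)$ reload states. Under the condition in (c), it has at most $|S|$ reload states. Lemma 3 gives both bounds. ∎

## VI. Exact exponents

In this section, we show that each bound of Theorem 2 is tight under Hypothesis 1. The reduction must encode about $\log\mathit{cap}_i$ bits for every resource $i$, including the resource that holds the complement.

That resource will carry an extra number $x$, and no complement protects $x$. The agent can misreport bits, but each false report lowers $x$ permanently. It survives forever only if it is eventually truthful.

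### A. Reduction from circuit satisfiability

Fix bit lengths $b_0,\dots,b_{d-1}\ge0$ and sets $J,K\subseteq[d]$ with $J\cup K=[d]$ and $d\in J$. We require one of two cases:

- (I) $d\notin K$ and $b_0\le\sum_{i\notin J}b_i$;
- (II) $J=K=[d]$ and $b_0=0$.

Put $M_i=2^{b_i}-1$ and $\Sigma=M_1+\dots+M_{d-1}$, and let
$$f=(M_1,\dots,M_{d-1},\ M_0+\Sigma).$$
The capacities are any integers with $\mathit{cap}_i>f_i$. To *refill* $J$ or $K$ means to refill it to $f$, using one or more refill gadgets whose sets have that union.

Split the $b_0$ bit positions into consecutive blocks, one of length at most $b_i$ for each $i\notin J$. For $u\in[0,M_0]$, let $u^{(i)}$ be the number written in block $i$.

Let $\varphi(x,y_1,\dots,y_{d-1})$ be a circuit over the bits of $x\in[0,M_0]$ and $y_i\in[0,M_i]$. By De Morgan's laws, we may assume that it consists of binary AND and OR gates over literals. The CMDP $\mathcal C_\varphi$ starts with levels $f$ and repeats the following *round* forever.

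1. Choose $y_1,\dots,y_{d-1}$. Pay $M_i-y_i$ of each resource $i<d$ and $\sum_i y_i$ of resource $d$.
2. Walk from the output gate to a literal $\lambda$, consuming nothing. The agent picks a child of each OR gate, and a coin picks a child of each AND gate.
3. Choose $z_i\in[0,M_i]$ for $1\le i<d$. Pay $z_i$ of resource $i$ and $\sum_i(M_i-z_i)$ of resource $d$. If $\lambda$ concerns a bit of $y$, that bit of $z$ is pinned to the value that satisfies $\lambda$.
4. Refill $K$.
5. Choose $u\in[0,M_0]$. Pay $u$ of resource $d$ and $M_i-u^{(i)}$ of each $i\notin J$. If $\lambda$ concerns a bit of $x$, that bit of $u$ is pinned to the value that satisfies $\lambda$.
6. Refill $J$.
7. Choose $\hat u\in[0,M_0]$. Pay $M_0-\hat u$ of resource $d$ and $\hat u^{(i)}$ of each $i\notin J$.
8. Refill $K$.

Steps 3–8 have one copy for each literal, so the construction takes polynomial time. Every cycle refills both $J$ and $K$, so $\mathcal C_\varphi$ is decreasing.

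**Lemma 4.** *$\mathcal C_\varphi$ has a safe strategy if and only if $\varphi$ is satisfiable.*

*Proof.* Say that a round has *value* $x\in[0,M_0]$ if it begins with levels $(M_1,\dots,M_{d-1},x+\Sigma)$. The first round has value $M_0$. Consider a round of value $x$ that the agent survives.

After step 3, resource $i<d$ has level $y_i-z_i\ge0$, and resource $d$ has level
$$x'=x-\sum_i(y_i-z_i)\ge0 .$$
In case (I), step 4 leaves resource $d$ unchanged, so $u\le x'$. In case (II), the same inequality holds because $u=0$.

Each resource $i\notin J$ belongs to $K$. It therefore has level $u^{(i)}$ after step 5, and step 6 leaves it unchanged. Step 7 forces $\hat u^{(i)}\le u^{(i)}$ in every block, hence $\hat u\le u$. The next round has value $\hat u$, and
$$0\le\hat u\le u\le x'\le x. \tag{1}$$
If $\hat u=x$, then $u=x$ and $z=y$, so $\lambda$ is true under $(x,y)$.

Suppose that a safe strategy exists. Among all rounds on all compatible runs, take one of minimal value $x$, and let $y$ be the choice made in its first step. If $\varphi(x,y)=0$, some outcome of the coins keeps the walk on false gates and ends in a false literal. By (1), the next round then has a value below $x$. This contradicts minimality, so $\varphi(x,y)=1$.

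Conversely, let $\varphi(x^*,y^*)=1$. In each round, the agent chooses $y=z=y^*$ and $u=\hat u=x^*$, and it picks true children of OR gates. The walk ends in a true literal, so these choices respect the pinned bits. The first round has value $M_0\ge x^*$ and all later rounds have value $x^*$. No resource is exhausted. ∎

### B. Patterns of reloads

**Definition 3 (Pattern).** A *pattern* is a family $\mathcal F$ of non-empty subsets of $[d]$ with union $[d]$. A $d$-CMDP *follows* $\mathcal F$ if every non-empty $\rho(s)$ belongs to $\mathcal F$. The pattern is *anchored* if some resource lies in no member of $\mathcal F$ other than $[d]$. We put $e(\mathcal F)=d-1$ for anchored patterns and $e(\mathcal F)=d$ for all others.

**Example 2.** If every fuel station also charges the battery, the pattern is $\{\{1\},\{1,2\}\}$ and $e=1$. If fuel and charge can each be obtained alone, then $e=2$.

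**Theorem 3.** *Fix $d\ge2$ and a pattern $\mathcal F$. Consider decreasing $d$-CMDPs that follow $\mathcal F$ and whose capacities all equal $C$. Each of the four problems can be decided in expected time $O^*(C^{e(\mathcal F)})$. Under Hypothesis 1, none can be decided with bounded error in time $O^*(C^{e(\mathcal F)-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* **Upper bound.** Use Theorem 2(c), after renaming resources, if $\mathcal F$ is anchored. Use Theorem 2(a) otherwise.

**Lower bound.** Write $e=e(\mathcal F)$ and assume $\varepsilon<1$. Given a circuit with $N$ inputs and size $g$, put $b=\lceil N/e\rceil$, $b_1=\dots=b_{d-1}=b$, and $C=d\,2^b$.

If $\mathcal F$ is anchored, then $[d]\in\mathcal F$ and we use case (II).

Otherwise the members of $\mathcal F$ other than $[d]$ cover $[d]$. Take a minimal subcover. Let $J$ be one of its sets and $K$ the union of the others. By minimality, $J\setminus K$ contains a resource, which we rename to $d$. Since $J\neq[d]$, case (I) holds with $b_0=b$.

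In both cases $eb\ge N$ bits are available, and we pad the circuit with unused inputs. The CMDP $\mathcal C_\varphi$ follows $\mathcal F$ and has length $g^{O(1)}$. By Lemma 4, an algorithm with time $O^*(C^{e-\varepsilon})$ decides satisfiability in time $2^{(1-\varepsilon/e)N}g^{O(1)}$. ∎

### C. Unequal capacities

**Theorem 4.** *Fix $d\ge2$ and rationals $0<w_1\le\dots\le w_d$. Put $W=w_1+\dots+w_{d-1}$ and $e=W+\min(W,w_d)$. Consider decreasing $d$-CMDPs with $\mathit{cap}_i=\lceil C^{w_i}\rceil$ and unrestricted reloads. Each of the four problems can be decided in expected time $O^*(C^e)$. Under Hypothesis 1, none can be decided with bounded error in time $O^*(C^{e-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* The upper bound is the better of Theorem 2(a) and (b).

For the lower bound, assume $\varepsilon<e$ and use case (I) with $J=\{d\}$ and $K=[d-1]$. Given a circuit with $N$ inputs and size $g$, put $b=\lceil (N+2d)/e\rceil$ and
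$$b_i=\lfloor w_ib\rfloor\quad(1\le i<d),\qquad b_0=\min\bigl(b_1+\dots+b_{d-1},\ \lfloor w_db\rfloor\bigr).$$
These lengths sum to at least $eb-2d\ge N$. Take $C=2^{b+c}$, where $c$ is a fixed integer with $2^{cw_d}\ge d$. Then $\mathit{cap}_i>f_i$ for all $i$. By Lemma 4, time $O^*(C^{e-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/e)N}g^{O(1)}$. ∎

So, under Hypothesis 1 and with unrestricted reloads, the exponent of the full product can be improved exactly when one capacity is polynomially larger than the product of all the others.

## VII. Conclusion & future work

For decreasing CMDPs with $d\ge3$ resources of equal capacity, a deterministic algorithm can lower the exponent of the product construction by at most two. Under Hypothesis 1, the possible saving is exactly one for anchored patterns and zero for all others.

Two limits remain. The unconditional bound covers only deterministic algorithms and leaves a gap between $d-2$ and $d$. Our instances also use consumptions comparable to the capacities, so they say nothing about models with small consumptions and large capacities. Determining the exponent without probabilistic branching is another natural next step.

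## Appendix

### A. Proof of Lemma 1

Throughout this proof, "polynomial" means polynomial in $\ell$.

**Step 1: reading each record at most once.** We rewrite the computation as a sequence of *records* $\sigma_0,\sigma_1,\dots$ of polynomial length. The memory is a binary trie indexed by addresses, in which missing subtrees stand for zeros. Each trie node is stored in a record and refers to its children by the indices of their records. A record also contains its own index, the input, the processor state, the index of the current root, and room for a copy of one branch.

To access an address, we read the nodes of its branch one by one and copy them. We then store fresh versions of all these nodes in new records, from the leaf up to the root. We do this for loads as well as stores. All references to the old nodes disappear from the current trie, so no record is read twice.

One instruction takes polynomially many records. After halting, the machine idles. Hence $H=2^{h-1}$ records suffice for some $h=p(\ell)+O(\log\ell)$. We let the first bit of $\sigma_{H-1}$ be 1 exactly if the RAM has rejected.

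Put $a_t=2q$ if step $t$ reads record $q\le t$, and $a_t=2t+1$ if it reads nothing. The numbers $a_0,\dots,a_{H-1}$ are distinct $h$-bit words. We include $a_t$ in $\sigma_t$. For a circuit $G$ constructible in polynomial time, we have
$$\sigma_{t+1}=G\bigl(\sigma_t,\sigma_{\lfloor a_t/2\rfloor}\bigr),\qquad \lfloor a_t/2\rfloor\le t .$$

**Step 2: disjoint routes.** For $0\le j\le h$, let $\pi_j(t)$ be the $j$ leading bits of $a_t$, and define the *rank*
$$r_j(t)=\bigl|\{t'<t:\ \pi_j(t')=\pi_j(t)\}\bigr| .$$
Since the $a_t$ are distinct, $r_j(t)<2^{h-j}$. Let $v_j(t)$ be $\pi_j(t)$ followed by $r_j(t)$ written with $h-j$ bits. Then $v_0(t)=t$ and $v_h(t)=a_t$.

For $j<h$ and $0\le k\le h-j$, obtain $v_{j,k}(t)$ from $v_j(t)$ by replacing its $k$ lowest bits with those of $r_{j+1}(t)$. Let $c_j(t)$ be the $(j+1)$-st leading bit of $a_t$.

A *node* is a pair of a tag and an $h$-bit word. For $j=0,\dots,h-1$ in turn, the *route* of $t$ visits the *entry node* $(j;\,v_j(t))$ and then the *inner nodes*
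$$\bigl(j,c_j(t),k;\ v_{j,k}(t)\bigr),\qquad k=0,\dots,h-j .$$
The route ends in the entry node $(h;\,a_t)$.

Consecutive words on a route differ in at most one bit, whose position is determined by the tags. In particular, $v_{j+1}(t)$ arises from $v_{j,h-j}(t)$ by overwriting its $(j+1)$-st leading bit, which is 0, with $c_j(t)$.

We claim that different routes share no node. An entry node determines a prefix and a rank, and hence determines $t$. Suppose that $t<t'$ share an inner node with tag $(j,c,k)$. Then $\pi_{j+1}(t)=\pi_{j+1}(t')$, and $r_j(t)$ and $r_j(t')$ agree outside their $k$ lowest bits. Therefore
$$0<r_{j+1}(t')-r_{j+1}(t)\le r_j(t')-r_j(t)<2^k .$$
So $r_{j+1}(t)$ and $r_{j+1}(t')$ differ in their $k$ lowest bits, a contradiction.

Ranks can be computed locally. If $r_j(t)=0$, then $r_{j+1}(t)=0$. Otherwise $v_j(t)-1=v_j(t^-)$ for a unique $t^-<t$, and
$$r_{j+1}(t)=\begin{cases} r_{j+1}(t^-)+1&\text{if }c_j(t^-)=c_j(t),\\ r_j(t)-1-r_{j+1}(t^-)&\text{otherwise.}\end{cases}\tag{2}$$

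**Step 3: local rules.** We use a cell $\mathrm{Rec}[v]$ for each word $v$, and cells $\mathrm{Qry}[\nu]$ and $\mathrm{Ans}[\nu]$ for each node $\nu$. Their *intended contents* are as follows.

- $\mathrm{Rec}[t]$ contains $\sigma_t$, for $t<H$.
- On the route of $t$, the cell $\mathrm{Qry}[\nu]$ contains $a_t$ at an entry node, and $(a_t,r_{j+1}(t))$ at an inner node with tag $(j,c,k)$.
- On the route of $t$, the cell $\mathrm{Ans}[\nu]$ contains $\sigma_{\lfloor a_t/2\rfloor}$.

All other cells are undefined. This is unambiguous because the routes are disjoint. A non-final node $\nu$ on a route and the contents of $\mathrm{Qry}[\nu]$ together determine the next node of that route.

The following rules derive the contents of a cell from at most two premises.

1. $\mathrm{Rec}[0]=\sigma_0$ needs no premise.
2. $\mathrm{Qry}[0;v]$ is derived from $\mathrm{Rec}[v]$.
3. $\mathrm{Qry}[j,c,0;v]$ is derived from $\mathrm{Qry}[j;v]$, provided the latter has $(j+1)$-st leading bit $c$. If the rank in $v$ is 0, the new rank is 0. Otherwise the rule uses (2) and a second premise $\mathrm{Qry}[j,c',0;v-1]$ with $c'\in\{0,1\}$.
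4. $\mathrm{Qry}[\nu']$ is derived from $\mathrm{Qry}[\nu]$ for an inner node $\nu$, provided $\nu'$ is the next node.
5. $\mathrm{Ans}[h;v]$ is derived from $\mathrm{Qry}[h;v]$ and $\mathrm{Rec}[\lfloor v/2\rfloor]$.
6. $\mathrm{Ans}[\nu]$ is derived from $\mathrm{Qry}[\nu]$ and $\mathrm{Ans}[\nu']$, provided $\nu'$ is the next node.
7. $\mathrm{Rec}[v]$ is derived by $G$ from $\mathrm{Rec}[v-1]$ and $\mathrm{Ans}[0;v-1]$, provided $0<v<H$.

When its premises are defined and have their intended contents, an applicable rule yields the intended contents of its conclusion. Conversely, all intended contents are derivable, by induction on $t$. Given $\mathrm{Rec}[t]$ and the cells of earlier times, rules 2–4 fill the route of $t$ forwards, rules 5–6 fill it backwards, and rule 7 gives the next record.

In each rule, the word of a premise arises from the word $v$ of the conclusion by one of four operations: doing nothing, overwriting one bit, decrementing, or halving. Take a separate rule for each choice of tags and of the overwritten value. There are then polynomially many rules. The side condition and the output of each rule are computed by polynomial-size circuits from $v$ and the contents of the premises.

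**Step 4: the game.** A *fact* states that a cell is defined and that a given bit of it has a given value. For each rule that concludes this cell, form the conjunction of

- the side condition,
- the statement that the given output bit has the given value, and
- for each premise, the statement that its first bit is 0 or its first bit is 1.

Push all negations down to the literals, and read a literal about a premise as a fact. The *provable* facts form the least set that contains a fact whenever one of its circuits is satisfied by the true literals about $v$ and the facts in the set.

The circuits are monotone in their literals, and the last conjuncts ensure that the premises are defined. By Step 3 and induction, every provable fact is therefore true of the intended contents. Also by Step 3, every fact true of the intended contents is provable.

The bit game keeps the word of the current cell in $v$. Its control state holds the type and tag of the cell, the claimed bit and value, the rule, and the current gate. The opponent picks the rule and a child of each OR gate. The agent picks a child of each AND gate.

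At a constant or a literal about $v$, the game moves to *lose* if it is true and to *win* if it is false. At a literal about a premise, the game transforms $v$ into the word of that premise and continues with the new fact. Each of the four operations can be done in place by $O(h)$ access states. The game is thus constructible in polynomial time.

The opponent can force *lose* exactly from the provable facts, since both sets are the least solution of the same conditions. We start from the fact that the first bit of $\mathrm{Rec}[H-1]$ is 1. The agent wins exactly when this fact is not provable, that is, when the RAM accepts. ∎

### B. Proof of Lemma 3

We write $\tilde O$ to hide factors polylogarithmic in $m$. As in [1], we maintain a set $U\subseteq R$, initially $R$, such that all states of $R\setminus U$ are losing.

Put $f_U=0$ on $U$ and $f_U=\infty$ on $R\setminus U$. For $s\notin R$, let $f_U(s)$ be the least worst-case consumption with which the agent can force a visit to $R$ whose first reload state lies in $U$. Knuth's generalization of Dijkstra's algorithm [17] computes such min–max costs with non-negative weights in time $\tilde O(m)$. Let
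$$\theta(s,a)=\gamma(s,a)+\max_{t\in\mathit{Succ}(s,a)}f_U(t).$$
An action $a$ is *allowed* in $(s,l)$ if $s\notin R$ and $\theta(s,a)\le l$, or if $s\in U$ and $\theta(s,a)\le\mathit{cap}$. Call $U$ *closed* if each of its states has an allowed action.

In a decreasing model, every safe run visits $R$ infinitely often. This gives two observations.

- (i) A safe strategy that avoids $R\setminus U$ plays only allowed actions.
- (ii) If $U$ is closed and $f_U(s)\le l$, then allowed actions can be played forever from $(s,l)$. All resulting runs are safe and visit $U$ infinitely often.

**Safety.** Remove the states of $U$ that have no allowed action, recompute $f_U$, and repeat until $U$ is closed. A winning strategy never visits a losing state, so the removals are correct by (i). At the end, by (i) and (ii), $(s,l)$ is winning exactly if $f_U(s)\le l$. There are at most $|R|+1$ iterations.

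**Positive reachability.** With this final $U$, we need $f_U(s)\le l$ for the initial configuration and an allowed path from it to $T$. A *segment* is an allowed path with no reload state in its interior. Higher levels allow more actions. Hence one run of Dijkstra's algorithm, maximizing the remaining level, finds all states reachable from a configuration by a segment. We run it from the initial configuration and once from each reload state found.

**Almost-sure Büchi.** Define a graph $\Gamma$ on $U\cup\{\top\}$. It has an edge $u\to u'$ if a non-empty segment leads from $u$ to $u'$. It has an edge $u\to\top$ if $u\in T$ or a segment leads from $u$ to $T\setminus R$. By (i), states that cannot reach $\top$ in $\Gamma$ are losing. We alternate between making $U$ closed and removing such states.

Eventually $U$ is closed and all its states reach $\top$. From a state of $U$, the agent then follows a fixed allowed path to $T$. When the path is completed or an outcome deviates from it, the agent plays allowed actions until the next visit to $U$ and tries again. Each attempt succeeds with probability bounded away from zero. So again $(s,l)$ is winning exactly if $f_U(s)\le l$.

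It remains to find losing states cheaply. We use a doubling argument on out-degrees, in the manner of [18].

For a given $k$, we can list $\min(k,\text{out-degree})$ successors of every vertex of $\Gamma$ in time $\tilde O(km)$. Delete $R\setminus U$, and split each $u\in U$ into a copy for incoming transitions and a copy for outgoing ones. A *label* $(z,x)$ at a state says that level $x$ suffices to reach the destination $z$. Initially, the incoming copy of $u$ gets $(u,0)$. States of $T\setminus R$ and outgoing copies of states of $T\cap U$ get $(\top,0)$.

Process the labels in order of increasing $x$. A state accepts a label if it has accepted fewer than $k$ labels and none with the same destination. A label $(z,x)$ accepted at $t$ generates, for each transition $(s,a,t)$, the label
$$\bigl(z,\ \max\{\theta(s,a),\ \gamma(s,a)+x\}\bigr)$$
at $s$, unless this value exceeds $\mathit{cap}$. Generated values are at least $x$, so the processing order is respected.

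Suppose that level $x$ suffices to reach $z$ from $s$. By induction on the length of the path, $s$ accepts either a label for $z$ of value at most $x$, or $k$ labels of value at most $x$. The outgoing copies thus receive the required lists.

Let $B_k$ contain the vertices of $U$ that, along listed edges, reach neither $\top$ nor a vertex with $k$ listed successors. All edges of $\Gamma$ that start in $B_k$ are listed and stay in $B_k$. Hence $B_k$ is losing.

Try $k=1,2,4,\dots$, and remove the first non-empty $B_k$. If $k>1$, this set contains a vertex of out-degree at least $k/2$, since otherwise $B_k\subseteq B_{k/2}=\emptyset$. So $|B_k|\ge k/2$, and the search costs $\tilde O(m)$ per removed state. If $B_k$ is empty for some $k>|R|+1$, then every vertex reaches $\top$ and we stop. The total time is $\tilde O((|R|+1)m)$.

**Almost-sure reachability.** We use the reduction of [1, Section VII-A]. Add a reloading sink with a self-loop of consumption 1. Redirect every action of each $t\in T$ to this sink. Its consumption becomes the least safe level of $t$, or $\mathit{cap}+1$ if there is none. Almost-sure reachability of $T$ is equivalent to almost-sure Büchi for the sink. The reduction needs one safety computation and adds one reload state. ∎
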